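\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\EP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Trimming without the Logarithm: Design-Free Risk Bounds and a Fourth-Moment Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Trimming removes a few samples after looking at the responses and refits the model. The risk bounds available for arbitrary designs charge each removal a logarithm of the sample size, and far more when the noise is heavy-tailed. We ask how much noise a least squares fit with $p$ coefficients can absorb when an adversary removes $q$ samples. For i.i.d.\ noise the answer is $O(p+q)$, uniformly over all designs and sample sizes, if and only if the noise has a finite fourth moment. With $r\in[2,4]$ moments the sharp rate is $p+q+(pq)^{2/r}$. We also find the exact cost of a removal as $q/p\to\infty$, which is $2/\pi$ for standard Gaussian noise. These results determine the worst-case risk of the $\ell_0$-constrained resistant estimator, up to universal constants, for every design and every noise law with finite variance. They also give winsorized estimators a logarithm-free rate regardless of leverage. The proofs replace the union bound over deleted sets by a cover with ellipsoids built from random subsamples.
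\end{abstract}

\section{Introduction}\label{sec:intro}

Discarding suspicious observations is one of the oldest remedies for outliers. Since the decision is made on the data, it also gives the fit an opportunity to chase noise. We study this effect in the mean-shift model $y=X\beta^*+\gamma^*+\eps$ \citep{SO11}, where $X\in\R^{n\times p}$ is fixed and $\gamma^*$ is sparse. \citet{SWS21} estimate $(\beta^*,\gamma^*)$ under a cardinality constraint. For the quadratic loss without ridge shrinkage, their problem is
\begin{equation}\label{eq:l0}
\min_{\beta,\gamma}\ \|y-X\beta-\gamma\|_2^2\quad\mbox{s.t. }\|\gamma\|_0\le q,
\end{equation}
which is equivalent to least trimmed squares \citep{R84}.

An unusual feature of their theory is that a global minimizer needs no condition on $X$. For sub-Gaussian noise, it estimates $X\beta^*+\gamma^*$ with risk $O(\sigma^2\{p+q\log(en/q)\})$ however large the leverages are (their Theorem A.2). The logarithm enters through a union bound over $\binom nq$ candidate outlier sets, and it is necessary for Gaussian noise. For noise with a general Orlicz $\psi$-norm, possibly dependent, the same union bound gives
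\begin{equation}\label{eq:old}
\sigma^2\big[\psi^{-1}\big(\exp\{C(p+q\log(en/q))\}\big)\big]^2
\end{equation}
(their Theorem A.4). This is exponential in $p$ and $q$ when only finitely many moments exist.

Two effects are mixed in these bounds. A flagged sample is fitted exactly, so its own noise is absorbed. In addition, flagging reshapes the design, which may let the $p$ coefficients absorb more of the noise in the \emph{retained} samples. The first effect involves only order statistics. The second is measured by
\begin{equation}\label{eq:D}
D_q(\eps)=\max_{|J|\le q}\|H_J\eps\|_2^2,
\end{equation}
where $H_J$ is the hat matrix of $X$ with the rows in $J$ set to zero. On clean data, $\|H_J\eps\|_2^2$ is the in-sample error of least squares computed without $J$. Our question is how large $D_q$ can be when nothing is assumed about the design.

Earlier work either restricts the design or loses a logarithm. The sensitivity of least squares to deletions was emphasized by \citet{BGM20}. \citet{AFN25} bound it for i.i.d.\ sub-Gaussian rows and responses. Their bounds are finer than a design-free bound can be, but rely on all retained submatrices being well conditioned. For arbitrary designs, \citet{CWW19} show that the large coordinates of all vectors $X\beta$ with $\sum_i\{(x_i^T\beta)^2\wedge1\}\le q$ lie in one set of $\widetilde O(pq)$ rows. The $\rho$-estimators of \citet{BBS17} and \citet{BC20} also allow any design. With $o$ outliers, their bound on the total squared Hellinger error is of order $p\log(en/p)+o$. When there is no design at all, sharp rates for estimating a sparse vector in heavy-tailed noise are given by \citet{CCNT21}.

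We make three contributions. a) We prove that $\EE D_q\lesssim p+q$ for all designs exactly when the noise has a fourth moment. We find the sharp rate below this threshold and the sharp coefficient of $q$ above it. b) We show that a clipped linear class, localized at the origin, obeys the same maximal inequality as a $p$-dimensional Euclidean ball. c) We determine the order of the risk of \eqref{eq:l0}. For i.i.d.\ noise it replaces \eqref{eq:old} by the minimax rate $\sigma^2\{p+q[\psi^{-1}(n/q)]^2\}$. For winsorized losses we obtain the rate $p+o$ without any moment assumption.

Section \ref{sec:local} gives the maximal inequality and explains the covering argument. Section \ref{sec:del} studies $D_q$, and Section \ref{sec:risk} treats the two resistant estimators. All proofs are in the appendix.

\paragraph{Notation.}
The rows of $X$ are $x_i^T$, $i\in[n]=\{1,\dots,n\}$. For $S\subset[n]$, $X_S$ and $v_S$ denote restrictions to $S$, and $G_S=X_S^TX_S$. The design may be rank deficient unless stated otherwise. Throughout, $p,q\ge1$. For a scalar random variable, $\|\zeta\|_{L_r}=(\EE|\zeta|^r)^{1/r}$. The symbols $C$, $c$ and $\lesssim$ involve universal positive constants unless a dependence is indicated. We write $\wedge$ for the minimum, $\vee$ for the maximum, and $a_+=a\vee0$. A \emph{$t$-sample} of a set contains each of its elements independently with probability $t$.

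\section{Local Complexity of Clipped Linear Predictors}\label{sec:local}

A resistant criterion stops responding to a sample once its fitted value has moved far enough. The natural size of a perturbation $\beta$ is therefore
\[
m(\beta)=\sum_{i=1}^n\{(x_i^T\beta)^2\wedge1\}.
\]
The sublevel sets of $m(\cdot)$ need be neither convex nor bounded. The next theorem shows that this costs nothing in the order of an empirical process.

\begin{thm}\label{thm:local}
Let $F_1,\dots,F_n$ be independent random functions on $\R$ with $F_i(0)=0$. Suppose that $F_i$ has total variation at most $1$ and is $L_i$-Lipschitz, where $\EE L_i^2\le1$. Then for every $X$, $m>0$ and $z\ge0$, with probability at least $1-e^{-z}$,
\[
\sup_{\beta:\,m(\beta)\le m}\Big|\sum_{i=1}^n\{F_i(x_i^T\beta)-\EE F_i(x_i^T\beta)\}\Big|\lesssim\sqrt{m(p+z)}+p+z .
\]
\end{thm}

Here is the idea. Suppose that $\|X_{J^c}\beta\|_2^2\le\rho$ with $|J|\le q$. A $t$-sample $S$ of the rows misses $J$ with probability at least $(1-t)^q$. When it does, $\beta$ is likely to lie in the ellipsoid $\{\beta^TG_S\beta\le4t\rho\}$. Outside $O(q+p/t)$ exceptional rows, the image of this ellipsoid has width $O(\sqrt{\rho(p+tq)})$. A union bound weighted by the law of $S$ thus costs $O(tq)$ in place of $\log\binom nq$.

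Sampling to avoid a small unknown set is the device of \citet{CS89}, and \citet{CWW19} use it at rate $1/q$ to locate large coordinates. The bound on leverages relative to a uniform sample (Lemma \ref{lem:lev}) is essentially due to \citet{CLMMPS15}. We use the sample as a prior on ellipsoids, and choose its rate to balance entropy against the number of exceptional rows.

\section{Least Squares after Deletion}\label{sec:del}

The quadratic loss is unbounded, so the tails of the noise matter. Our main result says exactly how much.

\begin{thm}\label{thm:main}
Let $2\le r\le4$.

(i) Let $\eps_i$ be independent and centered, with $\EP(|\eps_i|>u)\le\EP(\zeta>u)$ for all $i$ and $u\ge0$, where $\zeta\ge0$ is a random variable. Then for every $n$ and $X\in\R^{n\times p}$,
\begin{equation}\label{eq:main}
\EE D_q(\eps)\le C_r\|\zeta\|_{L_r}^2\big\{p+q+(pq)^{2/r}\big\}.
\end{equation}
In particular, $\EE D_q(\eps)\lesssim\|\zeta\|_{L_4}^2(p+q)$.

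(ii) For all $p$ and $q$ there are a design and i.i.d.\ centered noise with $\|\eps_1\|_{L_r}=1$ such that $\EE D_q(\eps)\ge c\{p+q+(pq)^{2/r}\}$.

(iii) For i.i.d.\ centered noise with a fixed law,
\[
\sup_{n,p,q,X}\frac{\EE D_q(\eps)}{p+q}<\infty\quad\Longleftrightarrow\quad\EE\eps_1^4<\infty .
\]
\end{thm}

With no deletions, $\EE\|H_\emptyset\eps\|_2^2=p\sigma^2$ for a design of rank $p$ and noise of variance $\sigma^2$. Hence, for a noise law with a fourth moment, an adversary who sees the noise and deletes $p$ samples can inflate the error on the retained samples by only a constant factor.

The fourth moment comes from masked leverage. Suppose that each coefficient is measured by a chain of rows with rapidly decreasing norms. Deleting the first $j-1$ rows of a chain gives its $j$th row leverage close to one. The adversary can therefore expose any one of $pq$ noise values, and the largest squared value can be of order $(pq)^{2/r}$. Theorem \ref{thm:main} shows that no design does more harm than the worst of this example, the trivial term $p$, and the location model.

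The location model is in fact extremal to first order when deletions are numerous. For a centered variable $\eps_1$, let
\[
\kappa(\eps_1)=\sup_A\frac{(\EE[\eps_1;\,\eps_1\in A])^2}{\EP(\eps_1\in A)\,\EP(\eps_1\notin A)},
\]
where $A$ ranges over half-lines and $0/0=0$. By the Cauchy--Schwarz inequality, $\kappa(\eps_1)\le\EE\eps_1^2$.

\begin{thm}\label{thm:const}
Fix a centered noise law with a finite fourth moment and let $\eps_i$ be i.i.d. Then, as $q/p\to\infty$,
\[
\frac1q\sup_{n}\sup_{X\in\R^{n\times p}}\EE D_q(\eps)\longrightarrow\kappa(\eps_1).
\]
For $\mathcal N(0,\sigma^2)$ noise the limit is $2\sigma^2/\pi$.
\end{thm}

The Gaussian value is attained by averaging about $2q$ observations after discarding those with negative errors. Under the sub-Gaussian assumption of \citet{SWS21}, the order $p+q$ holds even without independence.

\begin{cor}\label{cor:subg}
Suppose that $\|\langle\eps,u\rangle\|_{\psi_2}\le\sigma\|u\|_2$ for all $u\in\R^n$. Then for every $X$ and $z\ge0$, $D_q(\eps)\le C\sigma^2(p+q+z)$ with probability at least $1-2e^{-z}$.
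\end{cor}

Let $\hat\beta_J$ be a least squares estimate computed without $J$. On the event in Corollary \ref{cor:subg}, the regions
\[
\{\beta:\|X_{J^c}(\hat\beta_J-\beta)\|_2^2\le C\sigma^2(p+q+z)\}
\]
contain $\beta^*$ simultaneously for all $J$ of size at most $q$ that include the support of $\gamma^*$. The rule used to choose $J$ is irrelevant. If $s$ variables are selected as well, a union bound replaces $p$ by $s\log(ep/s)$. The logarithm for variable selection cannot be removed even for bounded noise: if the columns of $X$ are all $p=2^n$ sign vectors, then one column fits Rademacher noise exactly and absorbs $n=\log_2p$. Selecting samples and selecting variables thus have different costs.

\section{Statistical Accuracy of Resistant Estimators}\label{sec:risk}

\subsection{Trimming}

Let $\mu^*=X\beta^*+\gamma^*$, and let $\hat\mu=X\hat\beta+\hat\gamma$ for a global minimizer of \eqref{eq:l0}. Order the noise so that $\eps_{(1)}^2\ge\dots\ge\eps_{(n)}^2$, and put
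\[
\Lambda_q=\EE\sum_{i=1}^q\eps_{(i)}^2 .
\]

\begin{thm}\label{thm:risk}
Let $X$ have rank $p$, let $q\le n/2$, and let $\eps_i$ be i.i.d.\ and centered.

(i) If $\EE\eps_1^2=\sigma^2<\infty$, then
\[
\tfrac12(p\sigma^2+\Lambda_q)\le\sup_{\beta^*,\,\|\gamma^*\|_0\le q}\EE\|\hat\mu-\mu^*\|_2^2\le C(p\sigma^2+\Lambda_q).
\]

(ii) Let $\psi$ be strictly increasing with $\psi(0)=0$ and $u\mapsto\psi(\sqrt u)$ convex, and suppose that the normal law has a finite $\psi$-norm. Over all $\beta^*$, all $\|\gamma^*\|_0\le q$ and all noise laws with $\EE\psi(|\eps_1|/\sigma)\le1$, the minimax risk for $\mu^*$ is
\[
\sigma^2\big\{p+q[\psi^{-1}(n/q)]^2\big\}
\]
up to constants depending only on $\psi$, and $\hat\mu$ attains it.
\end{thm}

The design enters only through its rank, and heavy tails do not inflate the term $p\sigma^2$. The quantity $\Lambda_q$ is of order $q$ for bounded noise and of order $q\log(en/q)$ for Gaussian noise. Under $r$ moments it is at most of order $q(n/q)^{2/r}$. The logarithm in the Gaussian rate therefore comes entirely from the size of the largest errors.

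\subsection{Winsorizing a general loss}

Replacing the constraint on $\gamma$ by the penalty $\tau\|\gamma\|_0$ leads, for a sample-additive loss with $\inf l_0(\cdot;y)=0$, to the winsorized criterion
\begin{equation}\label{eq:win}
\sum_{i=1}^n\tau\wedge l_0(x_i^T\beta;y_i)
\end{equation}
\citep[Theorem 1]{SWS21}. We allow an adversary to inspect the clean data and then replace up to $o$ pairs $(x_i,y_i)$ arbitrarily. In the next theorem, $f_i$ and $m(\cdot)$ refer to the clean data.

\begin{thm}\label{thm:win}
Let the clean responses be independent and let $l_0\ge0$ be convex in its first argument. Suppose that $f_i(u)=\tau\wedge l_0(x_i^T\beta^*+u;y_i)$ is $L$-Lipschitz and that, for some $c_0>0$,
\begin{equation}\label{eq:curv}
\EE\{f_i(u)-f_i(0)\}\ge c_0(u^2\wedge1)\quad\mbox{for all }i\mbox{ and }u .
\end{equation}
Then with probability at least $1-e^{-z}$, every $\hat\beta$ at which the contaminated criterion \eqref{eq:win} is no larger than at $\beta^*$ satisfies
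\[
m(\hat\beta-\beta^*)\le C(L,\tau,c_0)\,(p+o+z).
\]
\end{thm}

Thus all but $O(p+o+z)$ fitted values are within one unit of the truth, and their total squared error is of the same order. The estimator does not use $o$. Some clipping of the error is unavoidable, since $o$ rows may carry all the information about a coefficient.

Condition \eqref{eq:curv} is one-dimensional. For the quadratic loss, take i.i.d.\ errors whose density is continuous, symmetric and strictly decreasing on $[0,\infty)$, such as Cauchy errors. Then $\EE f_i(u)$ increases strictly in $|u|$ and has a positive second derivative at zero, so \eqref{eq:curv} holds. For the logistic loss, it holds when $|x_i^T\beta^*|\le b$ and $\tau$ is large in terms of $b$. Indeed, the left side of \eqref{eq:curv} is a Kullback--Leibler divergence when $|x_i^T\beta^*+u|\le\tau-1$, and is at least $(\tau-1)/(1+e^b)-\log2$ otherwise.

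For standard Gaussian errors, $m(\cdot)$ is equivalent to the total squared Hellinger distance. In the contaminated Gaussian linear model, Theorem \ref{thm:win} therefore removes the factor $\log(en/p)$ from the rate given by the more general Theorem 1 of \citet{BC20}. The order $p+o$ cannot be improved over all designs. The term $p$ is present on clean data, and an intercept cannot be estimated from $2o$ samples of which $o$ are replaced.

\section{Summary}

Deleting $q$ samples lets a $p$-dimensional linear fit absorb $O(p+q)$ units of the retained noise on every design, and a fourth moment is the exact condition for this. The rest of the risk of trimming is the energy of the $q$ largest errors. The results of Section \ref{sec:del} cover any deletion rule, including the sets flagged by iterative algorithms. The upper bounds of Section \ref{sec:risk} require a criterion value no larger than that of the truth, and we do not claim that such a point can be computed efficiently on every design.

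\appendix
\numberwithin{equation}{section}
\section{Proofs}

We write $v=X\beta$. For independent random functions $F_i$ with $F_i(0)=0$ and Lipschitz constants $L_i$, let
\[
Z_I(\beta)=\sum_{i\in I}\{F_i(v_i)-\EE F_i(v_i)\},\qquad Z=Z_{[n]}.
\]
We use four standard facts.

\begin{itemize}
\item[(T1)] Symmetrization, contraction \citep[Theorem 4.12]{LT91} and the Cauchy--Schwarz inequality give, for $Q\succ0$,
\[
\EE\sup_{\beta^TQ\beta\le R}|Z_I(\beta)|\le4\Big(R\sum_{i\in I}\EE L_i^2\;x_i^TQ^{-1}x_i\Big)^{1/2}.
\]
\item[(T2)] If $\mathcal C$ is a class of subsets of $I$ with VC dimension at most $k$, $k\ge1$, and $\xi_i$ are independent random signs, then $\EE\max_{A\in\mathcal C}|\sum_{i\in A}\xi_i|\lesssim\sqrt{k|I|}$ \citep[Section 8.3]{V18}.
\item[(T3)] Let $Y=\max_a|\sum_iY_{i,a}|$, where the finite vectors $(Y_{i,a})_a$ are independent and centered, $|Y_{i,a}|\le U$, and $\sum_i\EE Y_{i,a}^2\le s^2$ for all $a$. Then $\EP(Y>2\EE Y+Cs\sqrt z+CUz)\le e^{-z}$. This is Talagrand's inequality \citep{KR05}.
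\item[(T4)] Let $Y=\max_a\sum_iY_{i,a}$, where the finite vectors $(Y_{i,a})_a$ are independent with entries in $[0,1]$. Then $Y$ is self-bounding, and $\log\EE e^{\lambda Y}\le(e^\lambda-1)\EE Y$ for $\lambda\ge0$ \citep[Theorem 6.12]{BLM13}.
\end{itemize}

All processes below are continuous in $\beta$. It therefore suffices to bound their maxima over finite index sets, provided that the bounds do not depend on the set.

\subsection{Proof of Theorem \ref{thm:local}}

\begin{lemma}\label{lem:lev}
Let $S$ be a $t$-sample of $I\subset[n]$, let $Q_0\succ0$ be fixed, and put $Q=Q_0+G_S/t$. Then $\EE\sum_{i\in I}(x_i^TQ^{-1}x_i\wedge t)\le2p$.
\end{lemma}

\begin{proof}
The variable $a_i=x_i^T(Q_0+G_{S\setminus\{i\}}/t)^{-1}x_i$ is independent of the event $\{i\in S\}$ and is at least $x_i^TQ^{-1}x_i$. By the Sherman--Morrison formula,
\[
\sum_{i\in S}\frac{a_i}{t+a_i}=\operatorname{tr}(Q^{-1}G_S/t)\le p .
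\]
Taking expectations gives $\sum_{i\in I}\EE\{ta_i/(t+a_i)\}\le p$. Finally, $a\wedge t\le2ta/(t+a)$.
\end{proof}

We prove a more flexible inequality, which is needed again later. For real $\rho,q>0$, define
\[
\mathcal K(\rho,q)=\{\beta:\|X_{J^c}\beta\|_2^2\le\rho\mbox{ for some }|J|\le q\}.
\]

\begin{lemma}\label{lem:proc}
Suppose that $\EE L_i^2\le1$ and that the total variation $V_i$ of $F_i$ satisfies $\EE V_i\le1$ and $V_i\le U$, where $U\ge1$. Let $0<t\le1/2$, $z\ge0$, $N=q+p/t$ and $w=tq+z+1$. With probability at least $1-e^{-z}$,
\[
\sup_{\mathcal K(\rho,q)}|Z|\lesssim\sqrt{\rho p}+\big(N\wedge U\sqrt{pN}\big)+\sqrt{(\rho+Uq)w}+Uw .
\]
\end{lemma}

\begin{proof}
Fix a finite $\mathcal B\subset\mathcal K(\rho,q)$, and choose $\eta>0$ with $\eta\|\beta\|_2^2\le\rho$ on $\mathcal B$. For $S\subset[n]$ put $Q_S=\eta\,\mathrm{Id}+G_S/t$. Call $S$ \emph{good} if
\[
\sum_{i=1}^n(x_i^TQ_S^{-1}x_i\wedge t)\le8p+tq .
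\]
Say that $S$ \emph{covers} $\beta\in\mathcal B$ if $S$ is good and $\beta^TQ_S\beta\le5\rho$. Let $\pi$ be the law of a $t$-sample of $[n]$.

Take $\beta\in\mathcal B$ and a corresponding set $J$. Conditionally on $S\cap J=\emptyset$, the set $S$ is a $t$-sample of $J^c$. By Lemma \ref{lem:lev} and Markov's inequality, each of the events
\[
\sum_{i\notin J}(x_i^TQ_S^{-1}x_i\wedge t)>8p,\qquad\|v_S\|_2^2/t>4\rho
\]
has conditional probability at most $1/4$. Hence
\begin{equation}\label{eq:cover}
\pi(S\mbox{ covers }\beta)\ge\tfrac12(1-t)^q\ge\tfrac12e^{-2tq}.
\end{equation}

Now fix a good $S$. Let $Y_S$ be the maximum of $|Z|$ over the points it covers, with $\max\emptyset=0$. The set $T=\{i:x_i^TQ_S^{-1}x_i>t\}$ has at most $8N$ elements. By (T1), the rows outside $T$ contribute at most $4\sqrt{5\rho(8p+tq)}$ to $\EE Y_S$. The rows in $T$ contribute at most $2\sum_{i\in T}\EE V_i\le2|T|$.

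There is a second bound for the rows in $T$. Symmetrize, condition on the functions, and write each $F_i$ as a difference of two continuous nondecreasing functions with values in $[-U,U]$. Any such function $\phi_i$ satisfies
\[
\phi_i(u)=-U+\int_{-U}^U1\{\phi_i(u)>a\}\,da .
\]
For fixed $a$, the sets $\{i\in T:\phi_i(x_i^T\beta)>a\}$ have the form $\{i\in T:x_i^T\beta>c_i\}$ with $c_i\in[-\infty,\infty]$. As $\beta$ varies, they form a class of VC dimension at most $p+1$. By (T2), the rows in $T$ contribute at most $CU\sqrt{p|T|}$. Altogether,
\[
\EE Y_S\lesssim\sqrt{\rho(p+tq)}+\big(N\wedge U\sqrt{pN}\big).
\]

On $\mathcal K(\rho,q)$ we have $\sum_i\EE F_i(v_i)^2\le\rho+Uq$. Let $u$ be a sufficiently large constant times the bound in the lemma. Then (T3) gives $\EP(Y_S>u)\le\frac12e^{-2tq-z}$ for every good $S$. If $\max_{\mathcal B}|Z|>u$, then \eqref{eq:cover} implies that $\pi(S\mbox{ good},\,Y_S>u)\ge\frac12e^{-2tq}$. By Fubini's theorem and Markov's inequality, this has probability at most $e^{-z}$.
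\end{proof}

To prove Theorem \ref{thm:local}, we may assume $m\ge2p$ by monotonicity. Taking $J=\{i:|v_i|>1\}$ shows that $\{\beta:m(\beta)\le m\}\subset\mathcal K(m,m)$. Apply Lemma \ref{lem:proc} with $U=1$ and $t=p/m$, so that $N=2m$ and $w=p+z+1$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

For every $\rho>0$,
\begin{equation}\label{eq:var}
\sqrt{\rho D_q(\eps)}=\sup\Big\{\sum_{i\notin J}\eps_iv_i:\ |J|\le q,\ \|v_{J^c}\|_2^2\le\rho\Big\}.
\end{equation}
Thus $\sqrt{D_q}$ is a seminorm dominated by $\|\cdot\|_2$, and $(\EE D_q)^{1/2}$ obeys the triangle inequality when the noise is split into parts.

Also, $\|H_J\eps\|_2^2=\sup_\beta\sum_{i\notin J}(2\eps_iv_i-v_i^2)$ is lower semicontinuous in $X$. By Fatou's lemma, it suffices to prove the upper bounds for \emph{generic} designs, in which any $p$ rows are linearly independent.

\begin{lemma}\label{lem:blocks}
The rows of a generic design can be partitioned into blocks $I_1,I_2,\dots$, all of size $2p$ except for a possibly smaller last block, such that
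\[
x_i^TG_{I_j}^{-1}x_i\le1\quad\mbox{whenever }i\in I_k\mbox{ and }k>j .
\]
\end{lemma}

\begin{proof}
We use the exchange argument for $D$-optimal designs. While more than $2p$ rows remain, choose $I_j$ to maximize $\det G_{I_j}$ over their subsets of size $2p$. Let $i$ be another remaining row. Removing a row from $I_j\cup\{i\}$ multiplies the determinant by one minus its leverage. Hence $i$ has the smallest leverage in this set, which is at most $p/(2p+1)<1/2$. That leverage equals $a/(1+a)$ with $a=x_i^TG_{I_j}^{-1}x_i$, so $a<1$.
\end{proof}

We call the index $k(i)$ of the block containing $i$ its \emph{depth}.

\begin{lemma}\label{lem:drift}
Let $\eps_1$ be centered with finite variance, and let $b>0$ satisfy $b^2\ge\kappa(\eps_1)$. Then $\EE\{(2\eps_1u-bu^2)\vee(-b)\}\le0$ for every $u$.
\end{lemma}

\begin{proof}
For $u\ne0$, the first term is the larger one exactly when $\eps_1$ lies in a half-line. If this event has probability $\alpha$, the expectation is at most
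\[
2|u|\,b\sqrt{\alpha(1-\alpha)}-b\alpha u^2-b(1-\alpha)\le0.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:two}
Let $\eps_i$ be independent and centered with $\EE\eps_i^2\le\sigma^2$.

(a) If $|\eps_i|\le M$, then $\EE D_q\lesssim\sigma^2(p+q)+\sigma M\sqrt{pq}+M^2$.

(b) In general, $\EE D_q\lesssim\sigma^2pq$.
\end{lemma}

\begin{proof}
(a) We may assume $\sigma=1$ and $M\ge1$. The function $F_i(u)=\frac14\{(2\eps_iu-u^2)\vee(-1)\}$ has $L_i^2=(\eps_i^2+1)/4$ and $V_i=(\eps_i^2+1)/2$. It satisfies the conditions of Lemma \ref{lem:proc} with $U=M^2$. By \eqref{eq:var} and Lemma \ref{lem:drift},
\[
2\sqrt{\rho D_q}\le\rho+q+4\sup_{\mathcal K(\rho,q)}|Z| .
\]
Take $t=\frac12\wedge\sqrt{p/(Uq)}$ and
\[
\rho=q+p/t+U(tq+1)\lesssim p+q+M\sqrt{pq}+M^2 .
\]
Then $p\le N\le\rho$, $Uw\le\rho(1+z)$ and $\rho+Uq\le2U\rho$. Lemma \ref{lem:proc} gives $D_q\lesssim\rho(1+z)^2$ with probability at least $1-e^{-z}$. Integrating over $z$ proves (a).

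(b) Let $I=\{i:k(i)>2q\}$, so that $|I^c|\le4pq$. The claim is immediate if $I$ is empty. Otherwise, suppose that $|J|\le q$ and $\|v_{J^c}\|_2\le1$. At least $q$ of the first $2q$ blocks avoid $J$, and one of them has $\|v_{I_j}\|_2^2\le1/q$. Lemma \ref{lem:blocks} gives $v_i^2\le1/q$ on $I$, and therefore $\|v_I\|_2^2\le2$. It follows that $v_i^2\le2h_i$ on $I$, where $h_i$ are the leverages of $X_I$. Splitting the sum as $\sum_{I^c\setminus J}+\sum_I-\sum_{I\cap J}$ gives
\[
\sum_{i\notin J}\eps_iv_i\le\|\eps_{I^c}\|_2+\sqrt2\,\|H_{I^c}\eps\|_2+\Big(2q\sum_{i\in I}h_i\eps_i^2\Big)^{1/2}.
\]
The three terms do not depend on $(\beta,J)$, and each has second moment at most $4pq\sigma^2$.
\end{proof}

\paragraph{Proof of (i) for $r<4$.}
Normalize $\|\zeta\|_{L_r}=1$. By symmetrization, multiplying the $\eps_i$ by independent random signs costs at most a factor $4$ in $\EE D_q$. We may therefore assume that the $\eps_i$ are symmetric, so all truncations below are centered.

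The case $r=2$ is Lemma \ref{lem:two}(b). For $2<r<4$, put $M_0=(pq)^{1/r}$. The part of the noise with $|\eps_i|>M_0$ has variance at most $M_0^{2-r}$. By Lemma \ref{lem:two}(b), it contributes $O(M_0)$ to $(\EE D_q)^{1/2}$. By Lemma \ref{lem:two}(a), the part with $|\eps_i|\le1$ contributes $O(\sqrt{p+q})$. For dyadic $M$ with $2\le M<2M_0$, the part with $M/2<|\eps_i|\le M\wedge M_0$ contributes at most a constant times
\[
M^{1-r/2}\sqrt{p+q}+M^{1-r/4}(pq)^{1/4}+M .
\]
These geometric series sum to at most $C_r(\sqrt{p+q}+M_0)$.

\paragraph{Proof of (i) for $r=4$.}
Here the middle series above would lose a logarithm, because every level of the noise is charged for all $q$ deletions. We avoid this by charging different levels to deletions at different depths. Again assume symmetry and $\EE\zeta^4=1$, and put $m=p+q$.

\emph{Step 1: truncation.} The part $\eps_i1\{\eps_i^2>q\}$ has variance at most $1/q$, so Lemma \ref{lem:two}(b) bounds its $\EE D_q$ by $Cp$. The part $\eps_i1\{k(i)/4<\eps_i^2\le q\}$ has expected squared Euclidean norm at most
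\[
2p\sum_{k\ge1}\EE[\zeta^2;\,4\zeta^2>k]\le8p .
\]
It remains to treat independent symmetric variables with $\EE\eps_i^4\le1$ and $\eps_i^2\le q\wedge(k(i)/4)$.

For $d\in\{2,4,8,\dots\}$ with $d<2q$, define
\[
R_d=\{i:d/2<\eps_i^2\le d\},\quad\mathcal L_d=\{i:d\le k(i)<2d\},\quad W_d=\{i:k(i)\ge2d\}.
\]
Then $R_d\subset W_d$ and $\EP(i\in R_d)\le4/d^2$. The layers $\mathcal L_d$ are deterministic and disjoint.

\emph{Step 2: reduction to one level.} Call $(\beta,J)$ \emph{admissible} if $|J|\le q$ and $\|v_{J^c}\|_2^2\le m$. In that case $m(\beta)\le2m$. Let
\[
\chi(u)=(u\wedge1)\vee(-1),\quad g_d(u)=(\sqrt d\,|u|-1)_+\wedge d,\quad Y_d(\beta)=\sum_{i\in R_d}g_d(v_i).
\]
We have $\eps_iu\le\chi(\eps_iu)+(|\eps_iu|-1)_+$. The last term is at most $u^2$ if $|\eps_i|\le1$. If $i\in R_d$, it is at most $u^2$ when $|u|\ge\sqrt d$ and at most $g_d(u)$ otherwise. Hence every admissible pair satisfies
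\begin{equation}\label{eq:split}
\sum_{i\notin J}\eps_iv_i\le q+m+\sum_{i=1}^n\chi(\eps_iv_i)+\sum_dY_d(\beta).
\end{equation}
The functions $u\mapsto\chi(\eps_iu)/2$ are centered and satisfy the conditions of Theorem \ref{thm:local}. So the supremum of the first sum on the right has $L_2$-norm $O(m)$.

We claim that for each $d$ and $z\ge0$, with probability at least $1-e^{-z}$, all admissible pairs satisfy
\begin{equation}\label{eq:level}
Y_d(\beta)\le15|J\cap\mathcal L_d|+Cmd^{-1/8}+Cd(1+z).
\end{equation}
Given the claim, $\sup_{(\beta,J)}\{Y_d(\beta)-15|J\cap\mathcal L_d|\}_+$ has $L_2$-norm $O(md^{-1/8}+d)$. These norms sum to $O(m)$, and $\sum_d|J\cap\mathcal L_d|\le q$. By \eqref{eq:var} and \eqref{eq:split}, $(m\,\EE D_q)^{1/2}\lesssim m$, as required.

\emph{Step 3: a cover for level $d$.} We may assume that $W=W_d$ is nonempty, so that the blocks $I_d,\dots,I_{2d-1}$ are full. Fix a finite family of admissible pairs, and choose $\eta>0$ with $\eta\|\beta\|_2^2\le m$ on it. Put $t=d^{-5/4}<1/2$.

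Let $\pi$ be the law of $\omega=(j,A,S)$, where $j$ is uniform on $\{d,\dots,2d-1\}$, and, given $j$, $A$ and $S$ are independent $t$-samples of $I_j$ and $W$. Define
\[
Q_\omega=\eta\,\mathrm{Id}+d\,G_{I_j\setminus A}+G_S/t,\qquad T_\omega=\{i\in W:x_i^TQ_\omega^{-1}x_i>4/d\}.
\]
Call $\omega$ \emph{good} if
\begin{equation}\label{eq:good}
|T_\omega|\le49md^{1/4}\quad\mbox{and}\quad\sum_{i\in W\setminus T_\omega}x_i^TQ_\omega^{-1}x_i\le32md^{1/4}.
\end{equation}
Say that $\omega$ \emph{covers} $\beta$ if it is good and $\beta^TQ_\omega\beta\le8m$. We show that each pair in the family satisfies
\begin{equation}\label{eq:cover2}
\pi(\omega\mbox{ covers }\beta)\ge\frac1{4d}\,t^{3q_d/d}e^{-4tm},\qquad q_d=|J\cap\mathcal L_d| .
\end{equation}

By averaging, there is a $j$ with $|J\cap I_j|\le3q_d/d$ and $\|v_{I_j\setminus J}\|_2^2\le3m/d$. Condition on this $j$, on $A=J\cap I_j$, and on $S\cap J=\emptyset$. The conditioning event has probability at least $d^{-1}t^{|A|}(1-t)^{2p+q}$, and under it $S$ is a $t$-sample of $W\setminus J$. It suffices to show that each of the three requirements for covering fails with conditional probability at most $1/4$.

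First, $\|v_S\|_2^2/t\le4m$ with probability at least $3/4$. In that case $\beta^TQ_\omega\beta\le m+3m+4m$.

Second, $a\wedge(4/d)\le4d^{1/4}(a\wedge t)$ for all $a\ge0$. By Lemma \ref{lem:lev}, with probability at least $3/4$ the sum in \eqref{eq:good} is at most $4d^{1/4}(8p+tq)\le32md^{1/4}$.

Third, we count the exceptional rows. Let
\[
P=\eta\,\mathrm{Id}+d\,G_{I_j\setminus A}+(d/4)G_S\preceq Q_\omega,\qquad\Delta=P^{-1}-(P+d\,G_A)^{-1}.
\]
Then $0\preceq\Delta\preceq P^{-1}$ and $\operatorname{rank}\Delta\le|A|$. Consequently,
\[
\frac d4\sum_{i\in S}x_i^T\Delta x_i\le\operatorname{tr}(\Delta P)\le|A| .
\]
Since $P+d\,G_A\succeq d\,G_{I_j}$, Lemma \ref{lem:blocks} gives $x_i^TP^{-1}x_i\le1/d+x_i^T\Delta x_i$ for $i\in W$. Thus at most $4|A|$ rows of $S$ satisfy $x_i^TP^{-1}x_i>2/d$.

Let $b_i$ be the value of $x_i^TP^{-1}x_i$ when $S$ is replaced by $S\setminus\{i\}$. It is independent of $\{i\in S\}$ and is at least $x_i^TQ_\omega^{-1}x_i$. For $i\in S$ we have $x_i^TP^{-1}x_i=b_i/(1+db_i/4)$, which exceeds $2/d$ exactly when $b_i>4/d$. Taking expectations over $S$,
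\[
\EE|T_\omega\setminus J|\le\sum_{i\in W\setminus J}\EP(b_i>4/d)\le\frac{4|A|}t\le12qd^{1/4}.
\]
So $|T_\omega|\le q+48qd^{1/4}$ with probability at least $3/4$. This proves \eqref{eq:cover2}.

\emph{Step 4: proof of \eqref{eq:level}.} For a good $\omega$, let $Y^\omega$ be the maximum of $Y_d(\beta)$ over the members of the family that it covers, with $\max\emptyset=0$. The function $g_d$ is $\sqrt d$-Lipschitz, and $0\le g_d(u)\le d(u^2\wedge1)$. In particular, $\EE Y_d(\beta)\le8m/d$ for every admissible pair. Bound $g_d$ by $d$ on $T_\omega$, and apply (T1) on $W\setminus T_\omega$ with $F_i=1\{i\in R_d\}g_d$ and $\EE L_i^2\le4/d$. This gives
\[
\EE Y^\omega\le\frac4d|T_\omega|+\frac{8m}d+4\Big(8m\cdot\frac4d\cdot32md^{1/4}\Big)^{1/2}\lesssim md^{-3/8}.
\]
Apply (T4) to $Y^\omega/d$ with $\lambda=\frac14\log d$. The random variable
\[
\Gamma=\int_{\{\omega\ \mathrm{good}\}}\exp(\lambda Y^\omega/d)\,\pi(d\omega)
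\]
then satisfies $\log\EE\Gamma\le Cmd^{-9/8}$. Hence $\log\Gamma\le Cmd^{-9/8}+z$ with probability at least $1-e^{-z}$. For every pair in the family, $\Gamma\ge\pi(\omega\mbox{ covers }\beta)\exp\{\lambda Y_d(\beta)/d\}$. On the event just described, \eqref{eq:cover2} yields
\[
Y_d(\beta)\le\frac{4d}{\log d}\Big\{Cmd^{-9/8}+z+\log(4d)+\frac{15q_d}{4d}\log d+4md^{-5/4}\Big\}.
\]
This implies \eqref{eq:level} and completes the proof of (i).

\paragraph{Proof of (ii).}
It suffices to attain each of the three terms separately. Rademacher noise and a design of rank $p$ give $\EE D_q\ge p$. Next take Rademacher noise, $n=2q$, and a design whose only nonzero column is constant. Deleting the samples with the minority sign gives $D_q\ge q$.

For the last term, take the chain design with rows $x_{a,j}=\theta^je_a$, where $a\in[p]$, $j\in[\ell]$, and $e_a$ are the coordinate vectors. If the rows $(a,j)$ with $j<j_a$ are deleted, then $\|H_J\eps\|_2^2\to\sum_a\eps_{a,j_a}^2$ as $\theta\to0$. By Fatou's lemma,
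\begin{equation}\label{eq:chain}
\sup_X\EE D_q\ge\EE\max\Big\{\sum_{a=1}^p\eps_{a,j_a}^2:\ j_a\in[\ell],\ \sum_{a=1}^p(j_a-1)\le q\Big\}.
\end{equation}
Let $\ell=q$. Let $\eps_1$ be symmetric, with $|\eps_1|=(pq)^{1/r}$ with probability $1/(pq)$ and $\eps_1=0$ otherwise. The right side of \eqref{eq:chain} is then at least $(1-e^{-1})(pq)^{2/r}$.

\paragraph{Proof of (iii).}
Sufficiency follows from (i). For necessity, suppose that $\EE D_q\le K(p+q)$ always holds, with $K>0$. Taking $n=p=q=1$ shows that $\EE\eps_1^2<\infty$. In \eqref{eq:chain}, let $j_a$ be the first maximizer of $\eps_{a,j}^2-2Kj$ over $j\in[\ell]$, and take $q=\lceil2p\,\EE j_1\rceil$. As $p\to\infty$, the strong law of large numbers makes this choice eventually feasible. Fatou's lemma then gives
\[
\EE\eps_{1,j_1}^2\le K(1+2\EE j_1).
\]
Letting $\ell\to\infty$ shows that $Y=\sup_{j\ge1}(\eps_j^2-2Kj)$ satisfies $\EE Y\le K$. Note that $Y\ge-2K$.

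Put $s(u)=\sum_{j\ge1}\EP(\eps_1^2>u+2Kj)$. By independence, $\EP(Y>u)\ge1-e^{-s(u)}$. Hence $s(u)\to0$, and $\EP(Y>u)\ge s(u)/2$ for all $u$ beyond some $u_0$. Therefore
\[
\sum_{j\ge1}\EE(\eps_1^2-u_0-2Kj)_+=\int_{u_0}^\infty s(u)\,du<\infty .
\]
Since $\sum_{j\ge1}(x-u_0-2Kj)_+\sim x^2/(4K)$ as $x\to\infty$, we conclude that $\EE\eps_1^4<\infty$. \qed

\subsection{Proofs of Theorem \ref{thm:const} and Corollary \ref{cor:subg}}

Write $\kappa=\kappa(\eps_1)$. We may assume that the noise is nondegenerate, so $\kappa>0$. Given $\delta>0$, obtain $\eps_i'$ by clipping $\eps_i$ at a large level and centering, so that $\|\eps_1-\eps_1'\|_{L_4}\le\delta$. Because $\eps_1'$ is a nondecreasing function of $\eps_1$, its nontrivial half-line events are half-line events for $\eps_1$. The Cauchy--Schwarz inequality then gives $\sqrt{\kappa(\eps_1')}\le b:=\sqrt\kappa+\delta$.

Let $F_i(u)=(2\eps_i'u-bu^2)\vee(-b)$. By \eqref{eq:var} with $\rho=q$ and Lemma \ref{lem:drift},
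\[
2\sqrt{qD_q(\eps')}\le2bq+\sup_{m(\beta)\le2q}|Z(\beta)| .
\]
A fixed multiple of $F_i$ satisfies the conditions of Theorem \ref{thm:local}. Apply that theorem here and Theorem \ref{thm:main}(i) to $\eps-\eps'$. For $q\ge p$ we obtain
\[
\{\EE D_q(\eps)\}^{1/2}\le(\sqrt\kappa+C\delta)\sqrt q+C'\sqrt p,
\]
where $C'$ depends only on $\delta$ and the noise law. Since $\delta$ is arbitrary, the upper limit is at most $\kappa$.

For the lower limit, fix a half-line $A$ with $\alpha=\EP(\eps_1\in A)\in(0,1)$, and fix $\delta\in(0,1)$. Take $n=\lfloor(1-\delta)q/(1-\alpha)\rfloor$ and a design whose only nonzero column is constant. With probability tending to one, all samples with $\eps_i\notin A$ can be deleted. By the law of large numbers and Fatou's lemma,
\[
\liminf_{q\to\infty}\frac{\EE D_q}q\ge(1-\delta)\frac{(\EE[\eps_1;\,\eps_1\in A])^2}{\alpha(1-\alpha)} .
\]
Now optimize over $A$ and $\delta$.

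For standard Gaussian noise, $\kappa=\sup_a\phi(a)^2/\{\Phi(a)\Phi(-a)\}$. The square $[-|a|,|a|]^2$ lies in the disc of radius $\sqrt2|a|$, so
\[
4\Phi(a)\Phi(-a)=1-\EP(|\eps_1|\le|a|)^2\ge e^{-a^2}.
\]
The ratio is therefore at most $2/\pi$, with equality at $a=0$.

For the corollary, write $\sqrt{D_q(\eps)}=\sup_{u\in\mathcal U}\langle\eps,u\rangle$, where $\mathcal U$ is the union of the unit balls of the ranges of $H_J$, $|J|\le q$. By Theorem \ref{thm:main}(i), its Gaussian width $w(\mathcal U)$ is $O(\sqrt{p+q})$. Talagrand's comparison theorem states that, for a subset of the unit ball containing the origin and a sub-Gaussian vector of scale $\sigma$, this supremum is at most $C\sigma\{w(\mathcal U)+\sqrt z\}$ with probability at least $1-2e^{-z}$ \citep[Sections 8.5--8.6]{V18}. \qed

\subsection{Proof of Theorem \ref{thm:risk}}

(i) The space spanned by the columns of $X$ and the coordinate vectors indexed by $J$ is the orthogonal sum of $\R^J$ and the range of $H_J$. The projection of $\eps$ onto it has squared norm $\|\eps_J\|_2^2+\|H_J\eps\|_2^2$. When $\gamma^*=0$, the loss $\|\hat\mu-\mu^*\|_2^2$ is the maximum of this quantity over $|J|\le q$. It is at least $\|H_\emptyset\eps\|_2^2$ and at least $\sum_{i\le q}\eps_{(i)}^2$, which proves the lower bound.

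In general, $\|\hat\mu-\mu^*\|_2^2\le2\langle\eps,\hat\mu-\mu^*\rangle$, and $\hat\mu-\mu^*$ lies in such a space with $|J|\le2q$. Thus
\[
\EE\|\hat\mu-\mu^*\|_2^2\le8\Lambda_q+4\EE D_{2q}(\eps).
\]
Let $M^2=2\Lambda_q/q$. By Markov's inequality, with probability at least $1/2$, fewer than $q$ of the $|\eps_i|$ exceed $M$. Independence gives
\[
\Lambda_q\ge\sum_{i=1}^n\EE[\eps_i^2;\,|\eps_i|>M]\;\EP\big(\#\{k\ne i:|\eps_k|>M\}<q\big)\ge\frac12\sum_{i=1}^n\EE[\eps_i^2;\,|\eps_i|>M].
\]
Split $\eps_i$ according to whether $|\eps_i|>M$, and center both parts. The large part has expected squared Euclidean norm at most $2\Lambda_q$. The other part is bounded by $2M$ and has variance at most $\sigma^2$. By Lemma \ref{lem:two}(a),
\[
\EE D_{2q}\lesssim\Lambda_q+\sigma^2(p+q)+\sigma M\sqrt{pq}+M^2\lesssim p\sigma^2+\Lambda_q,
\]
where we used $q\sigma^2\le\Lambda_q$ and $qM^2=2\Lambda_q$.

(ii) By Jensen's inequality,
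\[
\psi\Big(\sqrt{\Lambda_q/(q\sigma^2)}\Big)\le\frac1q\sum_{i=1}^n\EE\psi(|\eps_i|/\sigma)\le\frac nq ,
\]
and likewise $\EE\eps_1^2\le\sigma^2[\psi^{-1}(1)]^2$. The upper bound follows from (i).

Gaussian noise with $\gamma^*=0$ gives the classical lower bound of order $p\sigma^2$. For the other term, let $a=\sigma\psi^{-1}(n/q)$ and $k=\lfloor n/q\rfloor\ge2$. Let $\eps_1$ equal each of $\pm a$ with probability $q/(2n)$, and zero otherwise. Set $\beta^*=0$ and choose $q$ disjoint groups of $k$ samples. Independently in each group, give $\gamma^*$ one entry $\pm a$, with uniform position and sign.

In a given group, the noise has exactly one nonzero entry, at a position different from that of $\gamma^*$, with probability
\[
(k-1)\frac qn\Big(1-\frac qn\Big)^{k-1}\ge\frac1{4e}.
\]
Given this event and $y$, the two nonzero responses in the group are equally likely to be the outlier. Any estimator then has conditional expected loss at least $a^2/2$ on the group. The Bayes risk is therefore at least $qa^2/(8e)$. \qed

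\subsection{Proof of Theorem \ref{thm:win}}

Let $F_i=f_i-f_i(0)$. Since $l_0$ is convex and nonnegative, $F_i$ has total variation at most $2\tau$. So $F_i/(L\vee2\tau)$ satisfies the conditions of Theorem \ref{thm:local}. The clean and contaminated criteria differ by at most $\tau o$ at every point. With $\hat\delta=\hat\beta-\beta^*$, condition \eqref{eq:curv} gives
\[
c_0\,m(\hat\delta)\le2\tau o+|Z(\hat\delta)| .
\]
Put $m_k=2^k(p+z)$. For each $k\ge1$, apply Theorem \ref{thm:local} with radius $m_k$ and deviation parameter $z+k$. All these bounds hold together with probability at least $1-e^{-z}$. Since $p+z+k\le(k+1)2^{-k}m_k$, on this event $m_{k-1}<m(\hat\delta)\le m_k$ implies
\[
\tfrac12c_0m_k\le2\tau o+C(L\vee2\tau)\sqrt{(k+1)2^{-k}}\;m_k .
\]
For $k\ge k_0(L,\tau,c_0)$, the last term is at most $c_0m_k/4$. Hence $m(\hat\delta)\le m_{k_0}\vee(8\tau o/c_0)$. \qed

\end{document}
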